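# Newton Steps without Waiting: Parallel and Serial Checkpointing Schedules for Pantoja's Algorithm

Claude

*Autonomous unpublished manuscript*

In this paper we ask how much hardware is needed to hide the recomputation which checkpointing introduces into Pantoja's construction of the Newton direction for an $N$-step optimal control problem. We consider all schedules which store, discard and recompute the results of whole time steps. The controls and the output are not counted as storage.

Suppose that each step of each sweep takes unit time and that communication is free. We show that the least combined number of processors and checkpoints which allows the three sweeps to run with no delay is asymptotic to
$$\frac{(\ln N)^2}{2\ln\varphi\,\ln\ln N},\qquad \varphi=\frac{1+\sqrt5}{2}.$$
All but a vanishing proportion of them need hold only a state vector. We obtain the corresponding formula for any fixed number $k\ge2$ of reversals of direction.

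We also solve the serial problem asymptotically, for fixed $k$ and checkpoints of a single size. With $s$ checkpoints and binomial repetition number $r$, the least number of state evaluations is asymptotic to $\frac{s}{s+k}\frac{r^k}{k!}N$ as $r\to\infty$, uniformly in $s$.

## 1. Introduction.

Consider a system with states $x_i\in R^q$ and controls $u_i\in R^p$, which evolves from a given $x_0$ according to
$$x_{i+1}=f_i(x_i,u_i)\qquad 0\le i<N,$$
and suppose that $z=F(x_N)$ is to be minimized. Pantoja [7] obtains the Newton direction in three sweeps through the time steps: forward, backward, and forward again. Each sweep uses the results of the one before in reverse order.

Christianson [3] implements these sweeps by Automatic Differentiation, and saves storage by keeping checkpoints from which other values are recomputed. He remarks in passing that much of the extra work could be done in parallel. We ask what it costs to hide all of it. How many processors and checkpoints are needed if none of the three sweeps is ever to wait?

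We answer this for a chain of $k+1$ alternating sweeps, Pantoja's algorithm being the case $k=2$. A *unit* is a processor which may also stand idle holding a checkpoint. Let $R_k(N)$ be the least number of units with which a checkpointing schedule can finish in time $(k+1)N$, when every operation takes unit time and communication is free.

**Theorem A.** In this model, for fixed $k\ge2$ and $N\to\infty$,
$$R_k(N)\sim\frac{(\ln N)^k}{k!\,(k-1)!\,\ln\varphi\,(\ln\ln N)^{k-1}}.$$

Now take one processor, with a working store for each sweep and $s$ checkpoints, counting the initial data as one. Each checkpoint holds the results of one time step. Let $T_k(N,s)$ be the least number of state evaluations in a checkpointing schedule, and let $r$ be the least integer with $\binom{s+r}{s}>N$.

**Theorem B.** In this model, for fixed $k\ge1$ and $r\to\infty$, uniformly in $s\ge1$,
$$T_k(N,s)\sim\frac{s}{s+k}\,\frac{r^k}{k!}\,N.$$

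A single reversal is well understood. Multilevel checkpointing goes back to Volin and Ostrovskii [12], and Griewank's binomial schedules [4] are optimal [6][5]. Benary [2] considered parallel reversal. Walther [13] found the optimal time-minimal parallel schedules, whose lengths grow like the Fibonacci numbers when operations take equal times. Her result corresponds to $k=1$ in the formula of Theorem A.

The closest work on three sweeps is that of Sternberg and Griewank [9][10][11]. They construct serial nested reversal schedules, heuristically and by dynamic programming, and study the growth of their cost. Nesting readily gives upper bounds which are powers of $\log N$, and we claim no novelty for that. Our contribution for $k\ge2$ is the exact asymptotic behaviour, with lower bounds which assume no nested or recursive form for the schedule.

Section 2 defines schedules and shows how an arbitrary schedule can be cut in two. Section 3 constructs the parallel schedules, and Section 4 proves them asymptotically optimal. Section 5 treats one processor, and Section 6 draws some consequences.

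## 2. Pantoja's Algorithm and Schedules.

We need only the pattern of dependence in Pantoja's algorithm [3, Algorithm 3.1], which is
$$x_{i+1}=f_i(x_i,u_i),\qquad y_i=\Gamma_i(x_i,y_{i+1}),\qquad (\delta u_i,\delta x_{i+1})=\Delta_i(x_i,y_i,\delta x_i).$$
Here $y_i$ comprises the adjoint, the Riccati matrix and vector, and the feedback coefficients. The value $y_{N-1}$ is determined by $x_{N-1}$ alone, and $\delta x_0=0$. The controls are read as needed, and the blocks $\delta u_i$ of the Newton direction are written out as they appear.

In general there are sweeps $0,\dots,k$, the even ones running forward and the odd ones backward. The *record* $(i,j)$ consists of the results of sweeps $0,\dots,j$ at step $i$. The *operation* $(i,j)$ forms this record from its *operands*. These are the record $(i,j-1)$, if $j>0$, and the record $(i',j)$, if some step $i'$ immediately precedes $i$ in sweep $j$. Operations of sweep 0 are called *evaluations*.

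A *schedule* specifies the records *present* at each time $t=0,1,\dots$. None is present at time 0, and if $(i,j)$ is present then so is $(i,h)$ for $h<j$. A record present at time $t$ was either present at time $t-1$, or is formed in *tick* $t$ from operands present at time $t-1$. The schedule ends when it has formed the last record of sweep $k$.

A step is *occupied* when one of its records is present, and an interval of steps is *vacant* when none of its steps is occupied. Each occupied step takes one unit. The *width* of a schedule is the greatest number of steps occupied at one time.

All $(k+1)N$ records lie on one chain of dependence, so no schedule ends before time $(k+1)N$. A schedule which ends at that time runs at *full speed*, and then the $e$-th record of sweep $h$ first appears at exactly time $hN+e$. Thus $R_k(N)$ is the least width of a full speed schedule.

Let $I$ be an interval of steps, renumbered $1,\dots,n$ in the order of sweep $j$. A *$j$-pass* over $I$ is a sequence of ticks $t_1<\dots<t_n$ such that $(i,j)$ is formed in tick $t_i$ and, for $i<n$, remains present up to time $t_{i+1}-1$. The *duration* of the pass is the set of times $t_1-1\le t<t_n$.

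**Proposition 2.1.** Suppose that $I$ is vacant at time $t^*$, and that the record of sweep $j$ at its last step in $I$ is present at a later time $t$. Then the ticks $t^*+1,\dots,t$ contain passes over $I$ of sweeps $0,\dots,j$, one after another.

Proof: Go back to the latest tick in which the given record became present. It was formed in that tick, so its operands were present just before. Repeating this along sweep $j$ gives a $j$-pass after $t^*$. If $j>0$, the first operation of this pass needs the record of sweep $j-1$ at its last step in $I$, and we use induction on $j$.

QED

Both of our lower bounds come from the following observation.

**Proposition 2.2.** For any $j$-pass over steps $1,\dots,n$, with $j\ge1$, there is a step $m$ with these properties.

(a) At each time $t_1-1\le t<t_m$, one of the steps $m,\dots,n$ is occupied.

(b) If $m<n$, the interval $m+1,\dots,n$ is vacant at some time $t^*\ge t_1-1$. After $t^*$, and before tick $t_{m+1}$, there are successive passes of sweeps $0,\dots,j-1$ over this interval.

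Proof: For $t$ in the duration, let $\mu(t)$ be the greatest $i\le n$ such that step $i$ is occupied at time $t$ or $t_i\le t$. Step 1 always qualifies. Let $m$ be the least value of $\mu$, attained at $t^*$. Then (a) is immediate.

If $m<n$, the interval $m+1,\dots,n$ is vacant at $t^*$, and $t^*<t_{m+1}$. The operand $(m+1,j-1)$ is present at time $t_{m+1}-1$, which must therefore be later than $t^*$. Step $m+1$ is the last of the interval in the order of sweep $j-1$, so Proposition 2.1 applies.

QED

We call $1,\dots,m-1$ the *near part* and $m+1,\dots,n$ the *far part*.

**Notation.** Put
$$G_j(\ell)=\frac{\ell^j}{j!\,(j-1)!\,\ln\varphi\,(\ln\ell)^{j-1}}.$$
For $j\ge2$ and any sufficiently large fixed $\ell_0$, l'Hôpital's rule gives
$$G_j(\ell)\sim\frac1{(j-1)\ln\ell}\int_{\ell_0}^\ell G_{j-1}\sim\int_{\ell_0}^\ell\frac{G_{j-1}}{\ln G_{j-1}}.\tag{1}$$

## 3. Implementation in Parallel.

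We shall run overlapping copies of a schedule on successive blocks of steps. Let $S$ be a full speed schedule on $b$ steps, with $\omega(t)$ steps occupied at time $t$, where $\omega=0$ before the start and after the end. Define its *load* by
$$\Lambda(S)=\max_t\sum_{e\in Z}\omega(t+eb).$$
This many units suffice if a new copy starts every $b$ ticks. The obvious schedule for sweeps $0,\dots,j$ on one step has load $j+1$. Every schedule in this section performs each operation of its last sweep just once.

We begin with a form of Walther's Fibonacci construction [13]. Let $\nu_1=\nu_2=1$ and $\nu_m=\nu_{m-1}+\nu_{m-2}$.

**Algorithm 3.1** (One reversal)

Given a full speed schedule $S$ for sweeps 0 and 1 on $b$ steps, to obtain one on $\nu_mb$ steps. Measure position along sweep 1, and time from the start of sweep 1, both in multiples of $b$. The *state at $x$* is the record of sweep 0 for the step just beyond position $x$. None is needed at the end of the horizon.

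An interval $[x,x+\nu_m]$ of index $m$ is treated as follows, beginning with $[0,\nu_m]$.

Step 1. If $m\le2$, run $S$ on the interval from time $x-1$ to time $x+1$, and omit Steps 2 and 3.

Step 2. At time $x-\nu_m$, start one unit from the state at $x+\nu_m$. Let it perform sweep 0 as far as position $x+\nu_{m-2}$, which it reaches at time $x-\nu_{m-2}$. Let it hold that state until time $x+\nu_{m-2}$.

Step 3. Treat $[x,x+\nu_{m-2}]$ with index $m-2$, and the rest of the interval with index $m-1$.

STOP

**Proposition 3.2.** For $m\ge3$, Algorithm 3.1 gives a full speed schedule with load at most $\Lambda(S)+\log_\varphi\nu_m+1$.

Proof: For each interval $[x,x+c]$ which is treated, the state at $x+c$ is present from time $x-c$ to time $x+c$. Indeed Step 2 provides this for the first subinterval, and the second inherits it. Each copy of $S$ begins its sweep 1 just as the previous copy ends. So all operands are present when required, and the schedule runs from time $-\nu_m$ to time $\nu_m$.

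The copies of $S$ contribute at most $\Lambda(S)$ to the load. The number $P_m(t)$ of units employed by Step 2 satisfies $P_1=P_2=0$ and
$$P_m(t)=\mathbf 1_{(-\nu_m,\,\nu_{m-2}]}(t)+P_{m-2}(t)+P_{m-1}(t-\nu_{m-2}).$$
We claim that $P_m$ rises by one at $-\nu_m$ and at $-\nu_h$ for $2\le h\le m-2$, falls by one at $\nu_m-\nu_h$ for $2\le h\le m-1$, and has no other jumps.

This is immediate for $m=3,4$. For $m\ge5$, the falls of the second term occur at $\nu_{m-2}-\nu_h$ for $2\le h\le m-3$. They cancel all rises of the third term except the first, which is at $-\nu_{m-3}$. The remaining jumps are those claimed.

It follows that for $-\nu_m<t\le0$,
$$P_m(t)+P_m(t+\nu_m)=1+\#\{2\le h\le m-2:t>-\nu_h\}+\#\{2\le h\le m-1:t\le-\nu_h\}.$$
This is at most $m-1$, and $\nu_m\ge\varphi^{m-2}$.

QED

**Algorithm 3.3** (Adding a sweep)

Let $j\ge1$. We are given full speed schedules $S'$ for sweeps $0,\dots,j-1$ on $N$ steps, and $S$ for sweeps $0,\dots,j$ on $b\le N/2$ steps. Divide the horizon into blocks of $b$ steps, numbered $e=0,1,\dots$ in the order of sweep $j$. The last block may be short. The following three steps run concurrently.

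Step 1. Run $S'$ from time 0 to time $jN$.

Step 2. Keep every record formed at the first or last step of a block.

Step 3. Run a copy of $S$ on block $e$, starting at time $jN+(e-j)b$ and ignoring any steps beyond the horizon.

STOP at time $(j+1)N$.

**Proposition 3.4.** Algorithm 3.3 gives a full speed schedule for sweeps $0,\dots,j$, with width at most
$$\operatorname{width}(S')+\Lambda(S)+2\lceil N/b\rceil.$$
If $b$ divides $N$, its load is at most $\Lambda(S')+\Lambda(S)+2(j+1)N/b$.

Proof: The copy on block $e$ first begins sweep $h$ at time $jN+(e-j+h)b$. From then on it needs the record of sweep $h$ at the step preceding the block in that sweep, if there is such a step. By Step 2, it is enough that this record is formed in time.

If $h\le j-2$, then $S'$ forms it by time $(h+1)N$. This is at most $jN-(j-h)b$, because $N\ge2b$. If $h=j-1$, then $S'$ forms it at time $jN-(e+1)b\le jN+(e-1)b$. If $h=j$, the previous copy forms it at time $jN+eb$. Thus the schedule is valid, and it finishes at time $(j+1)N$.

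The three terms of each bound account for Steps 1, 3 and 2 respectively. For the load, note that when $b$ divides $N$ and the whole schedule is restarted every $N$ ticks, the copies of $S$ start exactly every $b$ ticks.

QED

Call an occupied step *large* if a record of some sweep $j\ge1$ is present there.

**Proposition 3.5.** For fixed $k\ge1$ there are full speed schedules of width at most $(1+o(1))G_k(\ln N)$, in which only $o(G_k(\ln N))$ steps are large at any time.

Proof: Fix a Fibonacci number $\nu\ge2$ and put $\gamma=1+1/\log_\varphi\nu$. For $b$ a power of $\nu$, we construct schedules for sweeps $0,\dots,j$ on $b$ steps with load
$$\Lambda_j(b)\le(\gamma+o(1))\,G_j(\ln b).\tag{2}$$
For $j=1$, apply Algorithm 3.1 repeatedly, starting from one step.

For $j\ge2$, put $\ell=\ln b$, which we may assume large. Let $n$ be the greatest power of $\nu$ not exceeding $G_{j-1}(\ell)/\ln\ell$, so that $\ln n\sim(j-1)\ln\ell$. Use Algorithm 3.3 to reduce the length from $b$ to $b/n$, then to $b/n^2$, and so on down to 1. The last ratio may be less than $n$. By Proposition 3.4,
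$$\Lambda_j(b)\le\sum_{d\ge0:\ n^d<b}\Lambda_{j-1}(b/n^d)+O(n\ell/\ln n).$$
The last term is $O(G_j(\ell)/\ln\ell)$. Since $G_{j-1}$ is eventually increasing, the sum is at most
$$(\gamma+o(1))\Big(G_{j-1}(\ell)+\frac1{\ln n}\int_{\ell_0}^\ell G_{j-1}\Big),$$
and (2) follows from (1).

For general $N$, let $b$ be the greatest power of $\nu$ with $2b\le N$. Begin with sweep 0 alone, which has width 1, and apply Algorithm 3.3 for $j=1,\dots,k$. The resulting width is at most $\Lambda_1(b)+\dots+\Lambda_k(b)+O(1)$, and hence at most $(\gamma+o(1))G_k(\ln N)$.

Now count only large steps. Proposition 3.4 remains true, and Algorithm 3.1 adds nothing to the load, so the same calculation applies with $\gamma=0$. Finally, let $\nu$ tend to infinity sufficiently slowly with $N$.

QED

## 4. A Matching Lower Bound.

A *cell* is a pair consisting of a step and a time at which that step is occupied. We bound the width by counting cells, as is done for the cumulative pebbling complexity of [1].

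The golden ratio enters through the function $\Psi(n)=n\log_\varphi n$, with $\Psi(0)=0$. Since $\varphi^{-2}+\varphi^{-1}=1$, Gibbs' inequality gives
$$\Psi(a+b)\le\Psi(a)+\Psi(b)+2a+b.\tag{3}$$
This is the usual entropy bound for a code whose two letters cost 2 and 1. The trees to which we apply it are, after a change of coordinates, rectilinear Steiner arborescences in the sense of [8].

**Proposition 4.1.** Suppose that an interval of $n$ steps is vacant at time $t^*$, and that a 1-pass $t_1<\dots<t_n$ over it follows. Then the interval has at least $\Psi(n)-2n$ cells at times $t^*<t<t_n$.

Proof: Number the steps along the pass, so that sweep 0 runs from $n$ down to 1. Step $i$ is occupied at time $t_i-1$. Call this cell *target* $i$.

Consider a cell at step $i$ and time $t$. Its parent is the cell at step $i$ and time $t-1$, if there is one. Otherwise an evaluation has just occurred, and the parent is the cell at step $i+1$ and time $t-1$, except that for $i=n$ the cell is a root.

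The targets and their ancestors form a forest whose cells are all later than $t^*$. Step numbers never increase from parent to child, so the targets are exactly the leaves. A cell has at most two children, one which *stays* at its step and one which *advances*.

If there are two children, every target under the advancing child precedes every target under the staying child. For suppose that target $i$ is under the staying child and target $i'>i$ is under the other. The path to $i$ starts at the higher step number, but has the lower one at time $t_i-1$. The difference changes by at most one per tick, so the paths meet, which is impossible in a forest.

Suppose that the subtree of a cell at time $t$ contains $c$ targets, the earliest at time $\tau$. Define its *slack* to be $\sigma=\tau-t-(c-1)$. The path to the earliest target advances at least $c-1$ times, so $\sigma\ge0$. We claim that the subtree has at least $\Psi(c)+\sigma$ edges.

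This is clear at a leaf. Passing from an only child to its parent adds one to both sides. Otherwise, let the advancing child have $a$ targets and the staying child $b$. The first has slack $\sigma+b-1$. The earliest target of the second is at time at least $\tau+a$, so its slack is at least $\sigma+2a-1$. By induction the subtree has at least
$$\Psi(a)+\Psi(b)+2a+b+2\sigma$$
edges, and (3) proves the claim.

Order the trees of the forest by their earliest targets. Let tree $e$ have $c_e$ targets, and put $d_e=c_{e+1}+c_{e+2}+\cdots$. Its root is at step $n$, and its earliest target is at a step no greater than $n+1-c_e-d_e$. Hence the root has slack at least $d_e$. By the claim and (3), the number of edges in the tree is at least
$$\Psi(c_e)+d_e\ge\Psi(c_e+d_e)-\Psi(d_e)-2c_e.$$
These bounds sum to $\Psi(n)-2n$.

QED

The *area* of a pass is the number of cells whose steps lie in its interval and whose times lie in its duration.

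**Proposition 4.2.** For fixed $j\ge2$, every $j$-pass over $n$ steps, in any schedule, has area at least $(1-o(1))\,n\,G_j(\ln n)$.

Proof: Let $U_j(n)$ be the least area of a $j$-pass over $n-1$ steps, with $U_j(1)=0$. Put $V_1(n)=\Psi(n-1)-2(n-1)$, and $V_h=U_h$ for $h\ge2$. By induction on $j$ we may assume that
$$V_{j-1}(b)\ge(1-o(1))\,b\,G_{j-1}(\ln b).\tag{4}$$

Apply Proposition 2.2 to a $j$-pass over $n-1$ steps, and put $a=m$, $b=n-m$. The restrictions of the pass to the near and far parts have areas at least $U_j(a)$ and $U_j(b)$.

Now consider the cells at steps $m$ and beyond which precede the duration of the far restriction. (If $b=1$, take all cells at step $m$ in the duration of the pass.) None of these has yet been counted. By (a) there are at least $a$ of them. By (b) there are at least $V_{j-1}(b)$, using Proposition 4.1 when $j=2$. Therefore
$$U_j(n)\ge\min_{\substack{a+b=n\\a,b\ge1}}\Big\{U_j(a)+U_j(b)+\max\big(a,V_{j-1}(b)\big)\Big\}.\tag{5}$$

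Fix $0<\gamma<1$, and put $A=G_{j-1}(\ln n)$ and $\lambda=\gamma A/\ln A$. We claim that for all large $n$, and all $a,b\ge1$ with $a+b=n$,
$$\lambda\Big(a\ln\frac na+b\ln\frac nb\Big)\le\max\big(a,V_{j-1}(b)\big).\tag{6}$$
Since $a\ln(n/a)\le b$, the left side is at most $\lambda b(1+\ln(n/b))$, which increases with $b$. If $b\le n/(2A)$, this is at most $(\gamma+o(1))n/2$, and so is less than $a$. If $b>n/(2A)$, it is at most $(\gamma+o(1))bA$. In this second case $\ln b\sim\ln n$ uniformly, so (4) gives $V_{j-1}(b)\ge(1-o(1))bA$. This proves (6).

Choose $\ell_0$ so that (6) holds for $\ln n>\ell_0$, and so that $G_{j-1}/\ln G_{j-1}$ is positive and increasing beyond $\ell_0$. Put
$$B(\ell)=\gamma\int_{\ell_0}^{\max(\ell,\ell_0)}\frac{G_{j-1}}{\ln G_{j-1}}.$$
We show by induction on $n$ that $U_j(n)\ge nB(\ln n)$. This is trivial for $\ln n\le\ell_0$. Otherwise $B(\ln n)-B(\ln a)\le\lambda\ln(n/a)$, and likewise for $b$, so the inductive step follows from (5) and (6).

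By (1) we have $B\sim\gamma G_j$, and $\gamma<1$ was arbitrary.

QED

**Proof of Theorem A:** By Proposition 2.1, every schedule contains a $k$-pass over the whole horizon. At full speed its duration consists of exactly $N$ times. By Proposition 4.2, at least $(1-o(1))G_k(\ln N)$ steps are occupied at one of them. Proposition 3.5 gives the matching upper bound.

QED

## 5. Serial Checkpointing.

We now have working stores $W_0,\dots,W_k$, and $s-1$ checkpoints in addition to the initial data. Each store is empty or holds one record, and $W_j$ holds only records of sweep $j$.

In one tick we may erase a store, copy a record or a lower record contained in it, or perform one operation. Operation $(i,j)$ requires $W_h$ to hold $(i,h)$ for each $h<j$. It also requires $W_j$ to hold the preceding record of sweep $j$, or to be empty if there is none. The result overwrites $W_j$. These are schedules in the sense of Section 2, and $T_k(N,s)$ is their least number of evaluations.

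Write $\beta(s,r)=\binom{s+r}{s}$, and let $r_s(e)$ be the least $r$ with $\beta(s,r)>e$. Put $w_j(r)=\sum_{h=1}^j\binom rh$, with $w_0=0$.

**Proposition 5.1.** For all $k,s,N\ge1$, with $r=r_s(N)$,
$$T_k(N,s)\ge\sum_{e=1}^Nw_k(r_s(e))\ge\frac{s}{s+k}\binom{r-1}{k}N.$$

Since $w_1(r)=r$, the first bound is the known optimum for one reversal [5]. For Pantoja's algorithm, each repetition number $r$ is replaced by $w_2(r)=r(r+1)/2$.

Proof: Put $\Phi_j(n,s)=\sum_{e=1}^nw_j(r_s(e)-1)$. Pascal's rule gives
$$n+\Phi_{j-1}(n,s)+\Phi_j(n,s)=\sum_{e=1}^nw_j(r_s(e)).\tag{7}$$
Say that a store is *ahead* of a pass at time $t$ if it holds a record of a step $i$ of the pass with $t_i>t$.

We claim the following, for $j\ge1$ and any $s$. If at most $s+j-1$ stores are ahead of a $j$-pass over $n$ steps throughout its duration, then at least $\Phi_j(n,s)$ evaluations occur at these steps between ticks $t_1$ and $t_n$. The first operation requires $j$ stores to be ahead, so $s\ge1$ unless $n=0$.

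Use induction on $j$ and then on $n$. Let the near and far parts in Proposition 2.2 have $a$ and $b$ steps, so that $a+b=n-1$. By (a), at most $s+j-2$ stores are ahead of the near restriction, which therefore contributes $\Phi_j(a,s-1)$ evaluations. In particular $a=0$ if $s=1$. The far restriction contributes $\Phi_j(b,s)$.

Before the far restriction begins, (b) supplies a 0-pass over the far part, contributing $b$ evaluations. If $j\ge2$, it also supplies a later $(j-1)$-pass. At most $s+j-1$ stores hold records of the far part during this period. Once the $(j-1)$-pass has begun, one of them holds its latest record and so is not ahead of it. Its first operation increases the number of stores in the far part by one, so just before that operation there are at most $s+j-2$. This pass therefore contributes $\Phi_{j-1}(b,s)$.

These sets of evaluations are disjoint. By (7), their total is at least
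$$\sum_{e=1}^aw_j(r_{s-1}(e)-1)+w_j(0)+\sum_{e=1}^bw_j(r_s(e)).\tag{8}$$
Exactly $\beta(s,h)-1$ of the numbers $r_s(1),r_s(2),\dots$ are at most $h$. By Pascal's rule, this multiset is the disjoint union of the numbers $r_{s-1}(e)$ (absent if $s=1$), a single 1, and the numbers $r_s(e)+1$. Thus (8) sums the nondecreasing function $h\mapsto w_j(h-1)$ over some $n$ members of the multiset, whereas $\Phi_j(n,s)$ sums it over the $n$ smallest. The claim follows.

A complete schedule has $s+k$ stores, of which at most $s+k-1$ are ahead of its $k$-pass. Before the very first operation of sweep $k$, the store $W_k$ is empty. By Proposition 2.1, that initial period contains a 0-pass and, if $k\ge2$, a later $(k-1)$-pass. As above, at most $s+k-2$ stores are ahead of the latter. The claim and (7) now give the first inequality.

For $h<r$ there are $\binom{s+h-1}{h}$ values of $e$ with $r_s(e)=h$, and
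$$\sum_{h=1}^{r-1}\binom{s+h-1}{h}\binom hk=\binom{s+k-1}{k}\binom{s+r-1}{s+k}=\frac s{s+k}\binom{r-1}k\beta(s,r-1).$$
Each of the remaining $N+1-\beta(s,r-1)$ terms $w_k(r_s(e))$ is at least $\binom rk$. This gives the second inequality.

QED

The next two algorithms perform sweep $j$ over an interval $I$. On entry, $W_j$ holds the record of sweep $j$ at the step before $I$. Some store which the algorithm leaves alone contains the record of sweep $j-1$ at the step after $I$. Where such a record does not exist it is not needed. Any lower sweep can thus be started at its own end of $I$ by copying. If $j=0$ or $I$ is empty, we simply perform the operations in order.

**Algorithm 5.2** (Separators kept)

Step 1. Choose some steps of $I$ as *separators*, dividing the rest into *pieces*. Reserve a checkpoint for each separator.

Step 2. For $h=0,\dots,j-1$, carry sweep $h$ as far as the last separator which it meets. Cross each piece recursively. At each separator, load the lower records from its checkpoint, perform the operation, and save the result there.

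Step 3. Carry sweep $j$ across all of $I$ in the same way, releasing each checkpoint as it is passed.

STOP

**Algorithm 5.3** (One separator, recomputed)

Step 1. Choose one separator. Run this algorithm for sweep $j-1$ on all of $I$, but abandon it, releasing its checkpoints, once that sweep has formed its record at the separator.

Step 2. If the piece before the separator is not empty, save this record in a checkpoint and cross the piece recursively with sweep $j$.

Step 3. Perform the operation of sweep $j$ at the separator. Release its checkpoint, if any, and cross the other piece recursively.

STOP

Following [4], say that an interval has *type* $(a,r)$ if it has $\beta(a,r)-1$ steps. Its *binomial division* has one separator, with a piece of type $(a-1,r)$ before it and a piece of type $(a,r-1)$ after it.

**Proof of Theorem B:** Proposition 5.1 gives the lower bound. For the upper bound we may use a longer horizon and delete the surplus steps. By passing to subsequences, we may also assume that $s/r$ has a limit in $[0,\infty]$.

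*Case 1: $s/r\to\infty$.* Fix $\varepsilon>0$, and put $L=\lceil(1+\varepsilon)r\rceil$ and $n=\lfloor s/L\rfloor$. Eventually
$$n^L\ge(3(1+s/r))^r\ge\beta(s,r)>N.$$
Apply Algorithm 5.2 to $n^L-1$ steps, with $n$ equal pieces at each level. This uses $L(n-1)<s$ checkpoints.

The greatest number $E_j(L)$ of evaluations of any one step satisfies $E_0(L)=E_j(1)=1$ and $E_j(L)\le\sum_{h\le j}E_h(L-1)$. Hence $E_k(L)\le\binom{L+k-1}{k}\sim(1+\varepsilon)^kr^k/k!$. This suffices, since $\varepsilon$ is arbitrary and $s/(s+k)\to1$.

*Case 2: $s/r$ has a finite positive limit.* Use Algorithm 5.2 with binomial division. By induction, sweep $j\ge1$ on type $(a,r)$ uses at most $a+j-1$ checkpoints.

Let $E_j(a,r)$ be the greatest number of evaluations of any one step, so that $E_0\le1$ and $E_1\le r$. The separator is evaluated once, and sweep $j-1$ crosses only the second piece. So for $j\ge2$,
$$E_j(a,r)\le\max\big\{1,\ E_j(a-1,r),\ E_j(a,r-1)+E_{j-1}(a,r-1)\big\}+\sum_{h\le j-2}\max\big\{E_h(a-1,r),E_h(a,r-1)\big\}.$$
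Put $C_0=C_1=0$ and $C_j=C_{j-1}+\sum_{h\le j-2}(1+C_h)$. Induction on $d=a+r$, using Pascal's rule and $(d-1)^{j-1}+d^{j-2}\le d^{j-1}$, gives
$$E_j(a,r)\le\binom rj+C_j(a+r)^{j-1}.$$

Take $a=s-k$. The ratio $\beta(s,r)/\beta(a,r)$ is bounded, while increasing $r$ by one multiplies $\beta(a,r)$ by a factor bounded away from 1. So type $(a,r+O(1))$ is long enough, and each step is evaluated at most $r^k/k!+O(r^{k-1})$ times.

*Case 3: $s/r\to0$.* Use Algorithm 5.3 with binomial division. On type $(a,r)$ it needs at most $a-1$ checkpoints, since the first piece is empty when $a=1$.

Its total number $M_j(a,r)$ of evaluations vanishes if $a=0$ or $r=0$. Also $M_0\le\beta$, and for $j,a,r\ge1$,
$$M_j(a,r)\le M_{j-1}(a,r)+M_j(a-1,r)+M_j(a,r-1).$$
By Pascal's rule, the numbers $\binom{a+j-1}{j}\binom{a+r+j}{a+j}$ satisfy this recurrence with equality. Therefore
$$M_k(s,r)\le\binom{s+k-1}{k}\binom{s+r+k}{s+k}=\frac s{s+k}\binom{s+r+k}{k}\beta(s,r).$$
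Here $\binom{s+r+k}{k}\sim r^k/k!$, and $\beta(s,r)=(1+s/r)\beta(s,r-1)\le(1+o(1))N$.

QED

## 6. Conclusions.

With unit operation times and free communication, all the recomputation in a checkpointed Pantoja algorithm can be hidden by about $1.04\,(\ln N)^2/\ln\ln N$ units, and asymptotically no checkpointing schedule uses fewer. By Proposition 3.5, almost all of these units need hold only a state vector. For fixed $p$ and $q$, the Riccati matrices therefore make no contribution to the leading term of the storage, although each is much larger than a state.

The parallel requirement cannot be found by dividing the serial work by the time available. For $k\ge2$ and $s=R_k(N)$, Theorem B gives of order $(\ln N/\ln\ln N)^k$ evaluations per step. This is smaller than $R_k(N)$ by a factor of order $\ln\ln N$.

Proposition 5.1 also qualifies the suggestion in [3, §5] that storage of order $\log N$ costs only a factor of order $\log N$ in run time. That factor counts the repetitions of the backward sweep, but the state evaluations grow faster. With $O(\log N)$ checkpoints we have $r=\Omega(\log N)$, so every serial schedule makes $\Omega(N\log^2N)$ evaluations. To make only $O(N\log N)$ we need $r=O(\sqrt{\log N})$. Since $(s+1)^r>N$, this requires $\exp(\Omega(\sqrt{\log N}))$ checkpoints.

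In practice a backward step takes much longer than an evaluation. Suppose that operations take different fixed whole numbers of ticks and retain their operands until they finish. Proposition 4.2 still applies, and the schedules of Section 3 can be run at the pace of the slowest operation. So Theorem A still gives the right order of magnitude for the number of units needed to finish in time $O(N)$. We have not determined the constant in that case.

Our bounds concern schedules which treat the operations as indivisible. They do not apply to methods which invert the dynamics or reorganize the linear algebra of the later sweeps.
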